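# A predictor–corrector algorithm for semi-definite programming with a conjugate-gradient-type complexity bound in exact arithmetic

Claude

*Autonomous unpublished manuscript*

We present a wide-neighbourhood predictor–corrector algorithm for semi-definite programming (SDP) that need not form the Schur complement. Consider a problem with $m$ independent equations and diagonal blocks of orders $n_j$. Let $d=\sum n_j^2$, let $q\ge d$ bound the cost of applying the constraint operator or its adjoint, and let $\omega$ be the exponent of the matrix multiplication used. Assume that a complementary optimal pair exists and that a bound on its norm is known. The algorithm then attains accuracy $\varepsilon$, relative to this bound and to the initial residuals, in
$$\tilde{\mathcal O}\Big((m+\sqrt d)\big(q+\sum n_j^\omega\big)\log\varepsilon^{-1}\Big)$$
exact real operations, with probability one. With the current rectangular multiplication bounds, the Lovász number of a graph on $n$ vertices is approximated in $n^{33/8+o(1)}\log\varepsilon^{-1}$ operations. The previous exponent was $9/2$. No bound on bit complexity is claimed.

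**Keywords:** semi-definite programming; predictor–corrector algorithm; Schatten 1-norm; wide neighbourhood; block Krylov method; complexity bound

*AMS Subject Classifications:* 90C22; 90C51; 68Q25

## 1. Introduction

Many applications of semi-definite programming (SDP) have far more constraints than the order of the matrix variable. The Lovász number of a dense graph, for example, involves a matrix of order $n$ and $m=\Theta(n^2)$ sparse equations. Interior-point methods (IPMs) need few iterations on such problems. Their cost comes from the Schur complement, which is a dense $m\times m$ matrix even when the data are sparse.

Mehrotra's method [16] uses each factorization of this matrix for two directions. Ai and Zhang [1], and for SDP Li and Terlaky [12], obtained $\mathcal O(\sqrt n\log\varepsilon^{-1})$ iterations in wide neighbourhoods. Yang, Liu and Zhang [22] combined the two ideas in a neighbourhood defined by the Schatten 1-norm. All these methods factorize at every iteration.

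Later work reduced the total cost by low-rank updates [6,7,21]. For $m=\Theta(n^2)$, Huang *et al.* [6] obtained the bound $n^{9/2}+m^\omega$, up to lower-order factors. Cutting-plane methods [11] exploit sparsity but contain a term $m^3$. To our knowledge, no general high-accuracy bound for sparse SDP in this regime is below $m^\omega$, the cost of one factorization.

In this paper, we obtain such a bound. A product with the Schur complement costs $\mathcal O(w)$ operations, where $w=q+\sum n_j^\omega$. Thus conjugate gradients solve a single Newton system in $\mathcal O(mw)$ exact operations. When a complementary optimal pair with a known norm bound exists, we solve the whole SDP in $\tilde{\mathcal O}((m+\sqrt d)w\log\varepsilon^{-1})$ operations (Theorem 5.8). For one block, $m=\Theta(n^2)$ and $\mathcal O(n^2)$ nonzero constraint entries, the exponents of $n$ compare as follows.

| Method | Classical multiplication | Current fast multiplication |
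|---|---|---|
| Cutting planes [11] | 6 | 6 |
| IPMs [6,21] | 6 | 4.5 |
| This paper | 5 | 4.125 |

The last row also allows $\mathcal O(n^2)$ additional sparse linear inequalities (Corollary 5.9). Moreover, one-block problems with $\mathcal O(m)$ nonzero constraint entries are solved in current matrix multiplication time, $m^{9/4+o(1)}\log\varepsilon^{-1}$, as soon as $m\ge n^{3/2}$ (Corollary 5.10).

The proof has two parts. First, we reduce the path parameter by a constant factor while the scaling matrix travels only a short distance in the Schatten 1-norm. Hence one Schur complement, with a correction of low rank, preconditions all the systems that arise. Second, we represent its inverse by the block Krylov construction of Eberly *et al.* [4,5], which makes repeated solves much cheaper than the first one.

The predictor is a Douglas–Rachford step [14]. Splitting steps were used inside an IPM in [13], and projections alternate with rescalings in [3,18]. Partial updating goes back to Karmarkar [9], and the rank estimate for the Schur complement in Lemma 5.6 is of the kind used in [8]. The corrector has a different role from Mehrotra's: it restores the centrality lost by rescaling.

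As in [21], we count exact real operations, comparisons, square roots and Gaussian samples at unit cost. Exact arithmetic is essential here, because block Krylov matrices require high precision [19]. We claim no improvement for dense data or for $m=\mathcal O(n)$.

The paper is arranged as follows. Section 2 collects properties of a weighted Schatten 1-norm. Section 3 introduces the problem and the neighbourhood, and Section 4 states the algorithm. Section 5 contains the complexity analysis. Section 6 gives applications, and Section 7 concludes.

### 1.1 *Notations*

| Symbol | Meaning |
|---|---|
| $\mathcal S$ | the symmetric block diagonal matrices with blocks of orders $n_1,\dots,n_k$ |
| $d,\ n_0$ | $\sum_j n_j^2$ and $\min_j n_j$ |
| $N$ | $\mathrm{diag}(n_1I_{n_1},\dots,n_kI_{n_k})$, which commutes with all block diagonal matrices |
| $U\bullet V$ | $\mathrm{Tr}(UV)$ |
| $\langle U,V\rangle,\ \Vert U\Vert$ | $\mathrm{Tr}(NUV)$ and its norm; note that $\langle I,I\rangle=d$ |
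| $U_+,\ U_-$ | the positive semi-definite matrices with $U=U_+-U_-$ and $U_+U_-=0$ |
| $\Vert U\Vert_1$ | the weighted Schatten 1-norm $\mathrm{Tr}(N(U_++U_-))$ |
| $\Vert U\Vert_\infty$ | the spectral norm |
| $\omega$ | a number in $(2,3]$ such that matrices of order $n$ are multiplied in $\mathcal O(n^\omega)$ operations |
| $\tilde{\mathcal O}$ | a bound up to a fixed power of $\log(2d)$ |

Blocks of order one represent linear inequalities. All scaling matrices have the block structure of $\mathcal S$.

## 2. Some properties of the weighted Schatten 1-norm

For $U\in\mathcal S$, the definitions give
$$\|U\|_\infty\le\|U\|/\sqrt{n_0},\qquad \|U\|\le\sqrt d\,\|U\|_\infty,\qquad \|U\|^2\le\|U\|_\infty\|U\|_1.\tag{1}$$
For a diagonal matrix $\Lambda$, let $\mathrm{clip}_\kappa(\Lambda)$ be obtained by projecting each entry onto $[-\kappa,\kappa]$.

**Lemma 2.1** *Let $Z=\mathrm{clip}_\kappa(\Lambda)$ and $E=\Lambda-Z$. Then $\|\Lambda\|^2\ge\|Z\|^2+2\kappa\|E\|_1$. Moreover, $\|E\|\le\|\Lambda-Y\|$ for every $Y\in\mathcal S$ with $\|Y\|_\infty\le\kappa$.*

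*Proof* The first claim follows from $\langle Z,E\rangle=\kappa\|E\|_1$. The second holds because the diagonal entries of $Y$ lie in $[-\kappa,\kappa]$. ∎

For positive definite $G,G'\in\mathcal S$, define
$$\mathrm{dist}(G,G')=\|\log(G^{-1/2}G'G^{-1/2})\|_1 .$$
The next lemma is a known fact, applied to each block.

**Lemma 2.2** [2] *The function $\mathrm{dist}$ is a metric and is invariant under congruence. In particular, $\mathrm{dist}(RR^{\mathrm T},R\Gamma R^{\mathrm T})=\|\log\Gamma\|_1$ for nonsingular $R$ and $\Gamma\succ0$.*

We only use approximate eigenvalue decompositions.

**Lemma 2.3** [20] *Given a symmetric matrix $Y$ of order $n$ and $\eta\in(0,1/2)$, one can deterministically compute an orthogonal $U$ and a diagonal $\Lambda$ with $\|Y-U\Lambda U^{\mathrm T}\|_\infty\le\eta\|Y\|_\infty$ in $n^\omega(\log(n/\eta))^{\mathcal O(1)}$ operations.*

The matrix of eigenvectors in [20] is nearly orthogonal. A Cholesky factorization of its Gram matrix makes it exactly orthogonal within the same bounds.

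## 3. SDP problem and wide neighbourhood

Let $A_1,\dots,A_m\in\mathcal S$ be linearly independent, so that $m\le d$. Put $\mathcal AX=(A_i\bullet X)_{i=1}^m$. We consider
$$(P)\quad\min\ C\bullet X\quad\text{s.t. }\mathcal AX=b,\ X\succeq0,$$
$$(D)\quad\max\ b^{\mathrm T}y\quad\text{s.t. }\mathcal A^*y+S=C,\ S\succeq0.$$
Let $q\ge d$ bound the cost of applying $\mathcal A$ or $\mathcal A^*$, and put $w=q+\sum_jn_j^\omega$. If the $A_i$ have $\mathrm{nnz}$ nonzero entries in total, we may take $q=\mathcal O(\mathrm{nnz}+d)$.

**Assumption A** There is a feasible triple $(X^*,y^*,S^*)$ with $X^*\bullet S^*=0$. We are given a number $\rho>0$ with $\|X^*\|_\infty,\|S^*\|_\infty,\|C\|_\infty\le\rho$.

No strictly feasible point is required. We write $\mathrm{opt}$ for the optimal value. The *residual* of $v=(X,y,S)$ is $(\mathcal AX-b,\ \mathcal A^*y+S-C)$, and the starting point is $v^0=(\rho I,0,\rho N)$.

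We call $v$ an *$\varepsilon$-solution* if $X,S\succ0$, its residual is $\theta$ times that of $v^0$ for some $\theta\in[0,\varepsilon]$, and
$$|C\bullet X-\mathrm{opt}|\le\varepsilon\rho^2,\qquad |b^{\mathrm T}y-\mathrm{opt}|\le\varepsilon\rho^2.$$

Define
$$\mathcal F(t)=\{(X,y,S):\mathcal AX=tb,\ \mathcal A^*y+S=tC\},\qquad \Psi(v)=X\bullet S^*+X^*\bullet S.$$
The sets $\mathcal F(t)$ carry no cone constraints. Our neighbourhood is
$$\mathcal N(\mu)=\{v:\ X,S\succ0,\ \ \lambda_{\min}(N^{-1}XS)\ge\mu,\ \ \Psi(v)\le3d\mu\}.\tag{2}$$
By the next proposition, $\Psi$ is the duality gap at feasible points. There, (2) is a weighted negative infinity neighbourhood. The algorithm never evaluates $\Psi$. Assumption A gives $v^0\in\mathcal N(\rho^2)$.

**Proposition 3.1** *Let $v\in\mathcal F(1)$ and $v'\in\mathcal F(0)$. Then*
$$X\bullet S=\Psi(v),\qquad X'\bullet S'=0,\qquad X\bullet S'+X'\bullet S=\Psi(v').$$

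*Proof* The matrices $X-X^*$ and $X'$ lie in the kernel of $\mathcal A$, while $S-S^*$ and $S'$ lie in the range of $\mathcal A^*$. Expand the four resulting orthogonality relations. ∎

**Proposition 3.2** *On positive definite pairs, $\chi(X,S)=\lambda_{\min}(N^{-1}XS)^{1/2}$ is monotone, positively homogeneous and superadditive.*

*Proof* For $c\ge0$, the inequality $\chi(X,S)\ge c$ is equivalent to
$$\begin{pmatrix}X&cN^{1/2}\\ cN^{1/2}&S\end{pmatrix}\succeq0.$$
This matrix is linear in $(X,S,c)$ and monotone in $X$ and $S$. ∎

## 4. Search directions and algorithm

### 4.1 *Search directions*

Fix $\mu>0$. A nonsingular matrix $R$ defines the scaled variables
$$\hat X=R^{-1}XR^{-\mathrm T},\qquad \hat S=(\mu N)^{-1}R^{\mathrm T}SR,$$
which satisfy $X\bullet S=\mu\langle\hat X,\hat S\rangle$. With $G=RR^{\mathrm T}$, the Schur complement is the positive definite matrix $H_G$ given by
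$$H_Gh=\mathcal A\big(N^{-1}G(\mathcal A^*h)G\big).$$
A product with $H_G$ costs $\mathcal O(w)$ operations.

For $Y\in\mathcal S$, there is exactly one point of $\mathcal F(t)$ with $\hat X+\hat S=Y$. Eliminating $X$ and $S$ shows that it is determined by
$$H_Gy=\mu tb-\mu\mathcal A(RYR^{\mathrm T})+t\mathcal A(N^{-1}GCG).\tag{3}$$

The algorithm keeps two diagonal matrices $Z$ and $E$. Let $F=E/6$, and let $P,Q$ be the positive diagonal matrices with
$$P-Q=Z,\qquad PQ=I/2.$$
The predictor $v^a$ and the corrector $v^c$ are the following two instances of (3):
$$v^a\in\mathcal F(1),\qquad \hat X^a=P+D^a,\qquad \hat S^a=Q-D^a,\tag{4}$$
$$v^c\in\mathcal F(0),\qquad \hat X^c=F_++D^c,\qquad \hat S^c=F_--D^c.\tag{5}$$

The matrix $Z$ accumulates the deviations $D^a$ and $D^c$. Whenever its eigenvalues exceed a threshold $\kappa$ in absolute value, the excess $E$ is transferred to the scaling.

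### 4.2 *Algorithm*

We state one phase, which will reduce $\mu$ by a factor of three.

---

**Algorithm 1** One predictor–corrector phase

**Input:** A point $v\in\mathcal N(\mu)$ and a threshold $\kappa\in[1,d]$.

Put $\beta=\kappa\sqrt{n_0}$ and $\delta=10^{-5}/d$. Choose $R$ with $RR^{\mathrm T}=\mu NS^{-1}$. Set $Z=E=0$, $\ell=20\kappa$, $T=0$ and $\bar v=20\kappa v$.

**Step 1.** (Predictor step) Solve (4).

**Step 2.** (Corrector step) Solve (5).

**Step 3.** Choose $\alpha\in(0,1/4]$ with $\alpha\|D^a\|\le\beta/2$, such that $\alpha=1/4$ or $\alpha\|D^a\|\ge\beta/3$. Set
$$\bar v:=\bar v+\alpha v^a+v^c,\qquad T:=T+\alpha,\qquad Z':=Z+\alpha D^a+D^c.$$

**Step 4.** (Rescaling step) Find an orthogonal $U$ and a diagonal $\Lambda$ with $\|Z'-U\Lambda U^{\mathrm T}\|\le\delta$. Set
$$\ell:=\ell-\delta,\qquad Z:=\mathrm{clip}_\kappa(\Lambda),\qquad E:=\Lambda-Z,\qquad R:=RU\Gamma^{1/2},$$
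where $\Gamma$ is diagonal and, with the new $\ell$ and $Z$,
$$\Gamma_{ii}=\left(\frac{\ell-|Z_{ii}|}{\ell-|\Lambda_{ii}|}\right)^{\operatorname{sign}\Lambda_{ii}}.$$

**Step 5.** If $T\ge140\kappa$, return $v^+=\bar v/(20\kappa+T)$. Otherwise go to Step 1.

---

## 5. Complexity analysis

We first analyse Algorithm 1 with exact directions. Approximate solves are treated in Lemma 5.7.

Lemmas 5.1–5.3 concern the first $10^4d$ iterations, during which $\ell\ge19\kappa$. Lemma 5.4 shows that there are no further iterations.

### 5.1 *Scaling procedure*

**Lemma 5.1** *In every iteration,*
$$\|F+2D^c\|=\|F\|,\quad \|D^c\|\le\|F\|,\quad \|E\|\le\beta,\quad \|E\|_\infty\le\kappa,\quad \|Z'\|_\infty\le2\kappa.$$
*In Step 4, $17/18\le\Gamma_{ii}\le18/17$ and $\|\log\Gamma\|_1\le\|E\|_1/(17\kappa)$.*

*Proof* Proposition 3.1 gives
$$0=\langle F_++D^c,F_--D^c\rangle=-\langle F,D^c\rangle-\|D^c\|^2,$$
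which proves the first two claims.

If $\|E\|\le\beta$ at the start of an iteration, then $\|Z'-Z\|+\delta\le\beta/2+\beta/6+\delta\le\beta$. By Lemma 2.1, the new $E$ also satisfies $\|E\|\le\beta$. The two bounds on the spectral norm follow from (1).

Finally, in Step 4 we have $|\Lambda_{ii}|\le2\kappa$. The fraction defining $\Gamma_{ii}$ is therefore
$$1+\frac{|E_{ii}|}{\ell-|\Lambda_{ii}|}\le1+\frac{|E_{ii}|}{17\kappa},$$
which completes the proof. ∎

The matrices in $v^a$ and $v^c$ need not be positive semi-definite. We show that those in $\bar v=(\bar X,\bar y,\bar S)$ are.

**Lemma 5.2** *After each Step 3,*
$$\bar X\succeq\sum\alpha\,RPR^{\mathrm T},\qquad \bar S\succeq\sum\alpha\,\mu NR^{-\mathrm T}QR^{-1},\tag{6}$$
*where the sums run over the iterations so far, with the matrices used in their Step 1.*

*Proof* Let $X^r$ and $S^r$ be the left-hand sides minus the right-hand sides. We claim that at the start of each iteration, in the current scaling,
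$$\hat X^r+F_+\succeq\ell I+Z,\qquad \hat S^r+F_-\succeq\ell I-Z.\tag{7}$$
This holds initially, because the input satisfies $\hat S=I$ and $\hat X\succeq I$.

Step 3 adds $\alpha D^a+F_++D^c$ to $\hat X^r$ and $-\alpha D^a+F_--D^c$ to $\hat S^r$. Hence, after this step,
$$\hat X^r\succeq\ell I+Z'\succeq0,\qquad \hat S^r\succeq\ell I-Z'\succeq0.$$
This gives (6).

After Step 4, with the new $R$ and $\ell$, we have
$$\hat X^r\succeq\Gamma^{-1}(\ell I+\Lambda),\qquad \hat S^r\succeq\Gamma(\ell I-\Lambda).$$
The right-hand sides are diagonal, so it suffices to compare them with (7) entry by entry. There is nothing to prove if $|\Lambda_{ii}|\le\kappa$. Suppose that $\lambda=\Lambda_{ii}\in(\kappa,2\kappa]$. Then $\Gamma_{ii}(\ell-\lambda)=\ell-\kappa$, and
$$\frac{\ell+\lambda}{\Gamma_{ii}}=\ell+\kappa-\frac{\lambda+\kappa}{\ell-\kappa}(\lambda-\kappa)\ge\ell+\kappa-\frac{E_{ii}}6.$$
The case $\lambda<-\kappa$ is symmetric. Thus (7) is preserved. ∎

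### 5.2 *Technical results*

Put $\psi^a=\Psi(v^a)/\mu$, $\psi^c=\Psi(v^c)/\mu$ and $e=\alpha\|D^a\|^2$. The following inequality is the main estimate.

**Lemma 5.3** *Let $Z_{\rm new}$ and $E_{\rm new}$ be the matrices produced in Step 4. Then*
$$\begin{aligned}\|Z_{\rm new}\|^2+2\kappa\|E_{\rm new}\|_1+\frac e2\le{}&\|Z\|^2+\kappa\|E\|_1+\alpha d\\&-2(\alpha\psi^a+\psi^c)+5\delta\kappa\sqrt d.\end{aligned}\tag{8}$$

*Proof* By Proposition 3.1,
$$\psi^a=\langle P+D^a,Q-D^a\rangle=d/2-\langle Z,D^a\rangle-\|D^a\|^2$$
and
$$\begin{aligned}\psi^c&=\langle P+D^a,F_--D^c\rangle+\langle F_++D^c,Q-D^a\rangle\\&=\langle P,F_-\rangle+\langle Q,F_+\rangle-\langle Z,D^c\rangle-\langle F+2D^c,D^a\rangle.\end{aligned}$$
If $F_{ii}>0$, then $Z_{ii}=\kappa$ and $Q_{ii}\le1/(2\kappa)$. If $F_{ii}<0$, the same bound holds for $P_{ii}$. Therefore $\langle P,F_-\rangle+\langle Q,F_+\rangle\le\|F\|_1/(2\kappa)$.

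Expanding $\|Z'\|^2$ and using Lemma 5.1, we obtain
$$\begin{aligned}\|Z'\|^2\le{}&\|Z\|^2+\alpha d-2(\alpha\psi^a+\psi^c)-2e\\&+\|F\|_1/\kappa+2\|F\|\|D^a\|+\|\alpha D^a+D^c\|^2.\end{aligned}$$
The last term is at most $e/2+2\|F\|^2$. Moreover,
$$2\|F\|\|D^a\|\le e+4\|F\|^2.$$
For $\alpha=1/4$, this is the arithmetic–geometric mean inequality. Otherwise it follows from $2\|F\|\le\beta/3\le\alpha\|D^a\|$.

By (1) and $\kappa\ge1$, the terms involving $F$ add up to
$$\|F\|_1/\kappa+6\|F\|^2\le\kappa\|E\|_1.$$
Finally, $\|Z'\|\le2\kappa\sqrt d$ gives $\|\Lambda\|^2\le\|Z'\|^2+5\delta\kappa\sqrt d$. Lemma 2.1 completes the proof. ∎

**Lemma 5.4** *Algorithm 1 has the following properties.*

(i) *It stops after at most $564\kappa+1179d/(\kappa n_0)$ iterations.*

(ii) *The distances between consecutive matrices $G=RR^{\mathrm T}$ add up to at most $16d/\kappa$.*

(iii) *In every iteration, $\alpha\ge1/(5000d)$ and $\|D^a\|=\mathcal O(d^{3/2})$.*

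(iv) *The residual is multiplied by a number in $(0,1/8]$. Moreover, $X^+,S^+\succ0$ and*
$$\lambda_{\min}(N^{-1}X^+S^+)\ge\tfrac{49}{128}\mu,\qquad\Psi(v^+)\le0.82\,d\mu.$$

*Proof* Sum (8) over any initial segment of at most $10^4d$ iterations. The quantities $\alpha\psi^a+\psi^c$ add up to $(\Psi(\bar v)-20\kappa\Psi(v))/\mu$, and $\Psi(v)\le3d\mu$. Hence
$$\kappa\sum\|E_{\rm new}\|_1+\frac12\sum e+\frac{2\Psi(\bar v)}\mu\le Td+121\kappa d\le262\kappa d,\tag{9}$$
where we used $T\le141\kappa$. By Lemma 5.2, $\Psi(\bar v)\ge0$.

At most $564\kappa$ iterations have $\alpha=1/4$. Every other iteration has $e=(\alpha\|D^a\|)^2/\alpha\ge4\kappa^2n_0/9$, so (9) permits at most $1179d/(\kappa n_0)$ of them. The total is less than $10^4d$, which proves (i).

Part (ii) follows from (9) and Lemmas 2.2 and 5.1.

For (iii), (9) gives $e\le524\kappa d$. If $\alpha<1/4$, then $\alpha\ge\beta^2/(9e)\ge1/(5000d)$. Also $\|D^a\|^2=e/\alpha$.

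For (iv), we have $\bar v-20\kappa v\in\mathcal F(T)$. Thus the residual is multiplied by $20\kappa/(20\kappa+T)\le1/8$. Each pair of summands in (6) has $\chi=\alpha\sqrt{\mu/2}$. Proposition 3.2 and (9) therefore give
$$\chi(X^+,S^+)\ge\frac{T\sqrt{\mu/2}}{20\kappa+T}\ge\frac78\sqrt{\frac\mu2},\qquad \frac{\Psi(v^+)}{d\mu}\le\frac{T+121\kappa}{2(T+20\kappa)}\le0.82.$$
The proof is complete. ∎

### 5.3 *Solving the linear systems*

We use two results from exact linear algebra. Let $m=hs$, and let $J\in\mathbb R^{m\times s}$ consist of $h$ stacked copies of $I_s$.

**(K)** [5, Theorem 2.1] Suppose that the leading minors of $H\in\mathbb R^{m\times m}$ of orders $s,2s,\dots,hs$ are nonzero. Let $\Xi=\mathrm{diag}(\xi_1I_s,\dots,\xi_hI_s)$ and $M=\Xi H\Xi$. Then the determinant of $K=[J,MJ,\dots,M^{h-1}J]$ is a nonzero polynomial in $\xi_1,\dots,\xi_h$.

**(H)** [4,5,10] The inverse of a nonsingular block Hankel matrix with $h\times h$ blocks of order $s$ has a representation computable in $\tilde{\mathcal O}(hs^\omega)$ operations. With it, the inverse is applied to a vector in $\tilde{\mathcal O}(hs^2)$ operations.

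The next lemma is the construction of [4,5], specialized to positive definite matrices.

**Lemma 5.5** *Let $G\succ0$ and $1\le s\le m$. With probability one, after $\mathcal O(m/s)$ products of $H_G$ with $m\times s$ matrices and $\tilde{\mathcal O}(m^2+ms^{\omega-1})$ further operations, every system with matrix $H_G$ can be solved exactly in*
$$\sigma=\tilde{\mathcal O}(ms+mw/s)$$
*operations.*

*Proof* Append an identity block to $H_G$ so that $s$ divides its order, and choose independent Gaussian $\xi_i$. By (K), the matrices $\Xi$ and $K$ are nonsingular with probability one. Then $K^{\mathrm T}MK$ is positive definite and block Hankel, with blocks $J^{\mathrm T}M^{i+j+1}J$ for $0\le i,j<h$.

These blocks are obtained from $2h-1$ successive products with $M$. Each multiplication by $J^{\mathrm T}$ costs $\mathcal O(ms)$. We then apply (H).

To solve a system, use
$$H_G^{-1}=\Xi K(K^{\mathrm T}MK)^{-1}K^{\mathrm T}\Xi.$$
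The matrix $K$ is not stored. We apply $K^{\mathrm T}$ by computing successive powers of $M$ on the vector, and we apply $K$ by Horner's rule. Each takes $\mathcal O(hw)$ operations. ∎

Let $H_0$ be the Schur complement at the start of a phase. We now convert the bound in Lemma 5.4(ii) into a bound on rank.

**Lemma 5.6** *During a phase, one can maintain a matrix $\tilde G$ with $G/3\preceq\tilde G\preceq3G$ at a cost of $\tilde{\mathcal O}(w)$ per iteration. It undergoes $\mathcal O(d/(\kappa n_0))$ rank-one changes, and*
$$H_{\tilde G}=H_0+B_1B_2^{\mathrm T},$$
*where $B_1$ and $B_2$ have $r=\mathcal O(d/\kappa)$ columns. A change in block $j$ appends $n_j$ columns to each of them, at a cost of $\mathcal O(q)$ per column.*

*Proof* Start with $\tilde G=G$. After Step 4, diagonalize $R^{-1}\tilde GR^{-\mathrm T}$ block by block, with error at most $\delta/d$ in $\|\cdot\|$. For each computed eigenpair $(\lambda,u)$ with $\lambda\notin[1/2,2]$, add $(1-\lambda)(Ru)(Ru)^{\mathrm T}$ to $\tilde G$. By the bounds on $\Gamma$, the spectrum of $R^{-1}\tilde GR^{-\mathrm T}$ always stays in $[1/3,3]$.

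Each change in block $j$ reduces $\mathrm{dist}(G,\tilde G)$ by at least $n_j\log2$, apart from a total error of $\mathcal O(\delta)$ per iteration. By Lemmas 2.2 and 5.4, the numbers $n_j$ over all changes add up to $\mathcal O(d/\kappa)$.

Consider a change $cgg^{\mathrm T}$ in block $j$, and put $G'=\tilde G+cgg^{\mathrm T}/2$. The map $Y\mapsto\tilde GY\tilde G$ changes by
$$Y\mapsto c\big(g(G'Yg)^{\mathrm T}+(G'Yg)g^{\mathrm T}\big).\tag{10}$$
This map factors through $Yg\in\mathbb R^{n_j}$. Composing its two factors with $\mathcal A$ and $\mathcal A^*$ gives the new columns. ∎

We keep the inverse of $W=I+B_2^{\mathrm T}H_0^{-1}B_1$ and use Woodbury's identity,
$$H_{\tilde G}^{-1}=H_0^{-1}-H_0^{-1}B_1W^{-1}B_2^{\mathrm T}H_0^{-1}.\tag{11}$$
After each change, $W$ is nonsingular because $H_0$ and $H_{\tilde G}$ are. Its inverse is updated by block bordering.

**Lemma 5.7** *Successive phases starting from $v^0$ can be implemented so that each maps $\mathcal N(\mu)$ into $\mathcal N(\mu/3)$ and multiplies the residual by a number in $(0,1/8]$. Apart from maintaining (11), each iteration needs $\mathcal O(\log(2d))$ applications of (11) and $\tilde{\mathcal O}(w)$ operations. Each phase also needs one exact solve with another Schur complement.*

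*Proof* We first compute the directions. An approximate solution $\tilde y$ of (3) defines $\tilde S=tC-\mathcal A^*\tilde y$, and then a primal matrix through $\hat X+\hat S=Y$. Both scaled matrices have error
$$\mu^{-1}\big((\tilde y-y)^{\mathrm T}H_G(\tilde y-y)\big)^{1/2}$$
in $\|\cdot\|$. Since $H_G/9\preceq H_{\tilde G}\preceq9H_G$, a step of Richardson's iteration preconditioned by (11) reduces this error by a constant factor.

The initial error can be made $d^{\mathcal O(1)}$. For (5), start from zero. For (4), the exact scaled slack has norm $d^{\mathcal O(1)}$ by Lemma 5.4(iii), so it suffices to start from a scaled slack of such a norm. Within a phase, the preceding predictor has this property, by the bounds on $\Gamma$. In the first iteration of the first phase, $\tilde y=0$ has it. To pass between phases, note that $P,Q\succeq I/(4\kappa)$, and hence
$$\alpha P,\ \alpha Q\succeq I/(20000d^2).\tag{12}$$
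By (6) and (12), the last predictor of a phase satisfies $\pm S^a\preceq d^{\mathcal O(1)}S^+$. It can therefore start the next phase, whose initial slack is scaled to $I$.

Thus $\mathcal O(\log(2d))$ steps give error at most $c\,d^{-3}$, for any fixed $c>0$. With the computed $\tilde D^a$, the choice
$$\alpha=\min\{1/4,\ 2\beta/(5\|\tilde D^a\|)\}$$
satisfies Step 3 for the exact $D^a$. Lemma 2.3 provides Step 4, with the errors in the directions absorbed in $\delta$. Consequently, the computed $\alpha,R,Z,E$ form a valid run of Algorithm 1.

It remains to compare its exact output $v^+$ with the computed output $(\tilde X,\tilde y,\tilde S)$. For sufficiently small $c$, (6) and (12) give
$$\pm(\tilde X-X^+)\preceq\eta X^+,\qquad \pm(\tilde S-S^+)\preceq\eta S^+,\qquad \eta=\frac1{100\sqrt d}.$$
The two dual residuals are equal. The vector $\mathcal AX^+$ is known from the residual formula in Lemma 5.4. Solve $H_{\tilde X}h=\mathcal AX^+-\mathcal A\tilde X$ exactly, and add $Y=N^{-1}\tilde X(\mathcal A^*h)\tilde X$ to $\tilde X$. The primal residuals then agree as well.

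This $Y$ minimizes $\|\tilde X^{-1/2}Y\tilde X^{-1/2}\|$ among all corrections with the same image under $\mathcal A$. Comparison with $X^+-\tilde X$ bounds the minimum by $2\eta\sqrt d$. The final matrices are thus within factors $1\pm1/20$ of $X^+$ and $S^+$. Since $0.95^2\cdot49/128>1/3$ and $1.05\cdot0.82<1$, the final point lies in $\mathcal N(\mu/3)$. ∎

### 5.4 *Complexity bounds*

**Theorem 5.8** *Let Assumption A hold and let $0<\varepsilon<1/2$. With probability one, an $\varepsilon$-solution is computed in*
$$\tilde{\mathcal O}\Big((m+\sqrt d)\Big(q+\sum_jn_j^\omega\Big)\log\varepsilon^{-1}\Big)$$
*exact real operations.*

*Proof* After $p$ phases, $\Psi(v)\le3^{1-p}d\rho^2$, and the residual is $\theta\le8^{-p}$ times that of $v^0$. The residual equations give
$$C\bullet X-\mathrm{opt}=S^*\bullet X+\theta(C-S^*)\bullet(\rho I-X^*),$$
$$b^{\mathrm T}y-\mathrm{opt}=-X^*\bullet S+\theta X^*\bullet(\rho N-C).$$
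Both have absolute value at most $5d\rho^23^{-p}$. Hence $\lceil\log_3(5d/\varepsilon)\rceil$ phases suffice.

Take $\kappa=\sqrt d$ and $s=\min\{m,\lceil\sqrt w\rceil\}$. A phase then has $\mathcal O(\sqrt d)$ iterations, and
$$r=\mathcal O(\sqrt d),\qquad \sigma=\tilde{\mathcal O}(m\sqrt w+w).$$
Its cost has three parts.

1. The two preparations by Lemma 5.5, for $H_0$ and for the final correction, cost $\tilde{\mathcal O}(mw)$.
2. Forming $B_1,B_2,W$ and maintaining $W^{-1}$ costs $\mathcal O(r(q+\sigma+mr+r^2))$.
3. The iterations cost $\tilde{\mathcal O}(\sqrt d\,(w+\sigma+mr+r^2))$.

Since $m\le d\le w$, each part is $\tilde{\mathcal O}((m+\sqrt d)w)$. ∎

For the corollaries, let $\omega(a,b,c)$ be the exponent for multiplying an $n^a\times n^b$ matrix by an $n^b\times n^c$ matrix. We use the bounds over the reals collected in [21, Section 1.1], see also [17]:
$$\omega(1,1,1)\le9/4,\qquad \omega(1,1,1/2)=2,\qquad \omega(1,1,2)\le25/8.\tag{13}$$
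This function is symmetric and convex [15], so $\omega(1,1,2/3)\le25/12$. Theorem 5.8 does not depend on (13).

**Corollary 5.9** *Let Assumption A hold. Suppose that there are one block of order $n$, $\mathcal O(n^2)$ blocks of order one, and $\mathcal O(n^2)$ nonzero constraint entries. With probability one, an $\varepsilon$-solution is computed in $n^{33/8+o(1)}\log\varepsilon^{-1}$ exact real operations. With classical multiplication, $\tilde{\mathcal O}(n^5\log\varepsilon^{-1})$ operations suffice.*

*Proof* Here $m,d,q=\mathcal O(n^2)$, so the second claim is Theorem 5.8 with $\omega=3$.

For the first claim, $w=n^{9/4+o(1)}$ and $\sigma\le n^{25/8+o(1)}$. Parts 2 and 3 in the preceding proof cost $n^{33/8+o(1)}$. Part 1 is within this bound if $m<n$.

Otherwise $s\ge n$, and we group the products in Lemma 5.5 into batches of $n$ vectors. On the large block, a batch requires $GY_1G,\dots,GY_nG$. These are obtained from two products of an $n\times n$ matrix with an $n\times n^2$ matrix. There are $\mathcal O(n)$ batches, each costing $n^{25/8+o(1)}$ by (13). The remaining work in Lemma 5.5 is $\tilde{\mathcal O}(n^4)$. ∎

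**Corollary 5.10** *Let Assumption A hold. Suppose that there is a single block, of order $n$, that $m\ge n^{3/2}$, and that there are $\mathcal O(m)$ nonzero constraint entries. With probability one, an $\varepsilon$-solution is computed in $m^{9/4+o(1)}\log\varepsilon^{-1}$ exact real operations.*

*Proof* We omit factors $m^{o(1)}$. Take $\kappa=n^{3/4}$ and $s=\lceil n^{9/8}\rceil$. A phase has $\mathcal O(n^{3/4})$ iterations and $\mathcal O(n^{1/4})$ rank-one changes, and $r=\mathcal O(n^{5/4})$.

By sparsity, a Schur complement can be formed explicitly in $\mathcal O(m^2)$ operations. Its inverse costs $m^{9/4}$. The Krylov blocks in Lemma 5.5 are obtained within the same bound by repeated squaring of $M$.

The columns of $B_1$ and $B_2$ cost $\mathcal O(rn^2)=\mathcal O(m^{13/6})$. With $H_0^{-1}$ explicit, one bordering of $W^{-1}$ needs an inversion of order $n$ and a constant number of products with dimensions $\mathcal O(m),\mathcal O(m),n$. Since $n\le m^{2/3}$, all borderings cost
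$$n^{1/4}m^{25/12}\le m^{9/4}.$$

In (11), apply $H_0^{-1}$ by Lemma 5.5, and apply $B_1$ and $B_2^{\mathrm T}$ through the factors in (10). One application of (11) then costs
$$\mathcal O(mn^{9/8}+n^{9/4}+r^2)=\mathcal O(mn^{9/8}).$$
The iterations cost $mn^{15/8}\le m^{9/4}$ in total. ∎

## 6. Applications

We give three consequences in the exact arithmetic model. No numerical experiments were carried out.

*Lovász number.* For a graph on $n$ vertices, $\vartheta$ is the maximum of $\sum_{i,j}X_{ij}$ over $X\succeq0$ with $\mathrm{Tr}X=1$ and $X_{ij}=0$ on the edges. The primal and dual problems are strictly feasible. An optimal dual slack has diagonal entries $\vartheta-1\le n$, so Assumption A holds with $\rho=2n^2$. Corollary 5.9 gives $\vartheta$ to additive error $\varepsilon$ in $n^{33/8+o(1)}\log\varepsilon^{-1}$ operations. The same bound holds for Schrijver's variant, which also requires $X_{ij}\ge0$. Its additional scalar dual slacks are at most $2n$.

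*Max-Cut with triangle inequalities.* Let the edge weights lie in $[0,1]$. Write the relaxation in the form (D), with $y$ listing the off-diagonal entries of the correlation matrix. Then $C=I$, $m=\mathcal O(n^2)$ and $d,q=\mathcal O(n^3)$. The feasible set of (D) is bounded, and $y=0$ is strictly feasible. Since $\mathrm{Tr}X^*=\mathrm{opt}$, Assumption A holds with $\rho=\mathcal O(n^2)$. Theorem 5.8 gives $\tilde{\mathcal O}(n^5\log\varepsilon^{-1})$ operations with classical multiplication. The cutting-plane bound [11] has exponent 6.

*Sums of squares.* In a Gram matrix formulation with $n$ monomials and $m\ge n$ coefficient equations, each matrix entry occurs in at most one equation. Hence $q=\mathcal O(n^2)$. Under Assumption A, the cost is $\tilde{\mathcal O}(mn^\omega\log\varepsilon^{-1})$.

## 7. Conclusion

We proved inequality (8), which bounds the movement of the scaling in the Schatten 1-norm while the path parameter falls by a constant factor. Suppose that Assumption A holds and $m\ge\sqrt d$. An SDP can then be solved, up to logarithmic factors, within the exact-arithmetic conjugate gradient bound for one of its Newton systems. Whether a comparable bound holds in finite precision remains open.
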